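# Minimum-Volume Curvature Corrections for DC Algorithms in Nonconvex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A difference-of-convex (DC) algorithm for a quadratic program convexifies the Hessian $Q$ with a positive semidefinite metric. We measure a metric by its anchor count: the number of convex DC models needed to approximate the objective within $\varepsilon$ on the whole feasible set. Let that set be a convex body in $\mathbb R^n$, and let $Q$ have $r\ge1$ negative eigenvalues. We prove that the rank-$r$ convexifying metric in which the feasible set has least volume is optimal up to a factor $C^r$, with $C$ absolute. This holds on every instance, at all accuracies simultaneously, and against convexifying metrics of any rank. The same metric is within $(Cr)^r$ of every piecewise convex model, and within $(C\log(n+1))^r$ on centrally symmetric sets. Its count is at most $(C\Delta/\varepsilon)^{r/2}$ for $\varepsilon\le\Delta$, where $\Delta$ is the range of the objective. For full-dimensional rational polytopes, a randomized polynomial-time algorithm finds a metric with these properties, losing a further factor $(C\log(r+1))^r$, or $C^r$ for boxes.

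**Keywords:** nonconvex quadratic programming; DC decomposition; low-rank curvature correction; covering numbers; M-ellipsoids

**Mathematics Subject Classification:** 90C20, 90C26, 52A23

## 1 Introduction

We study the quadratic program

$$\min_{x\in\mathcal K}\quad f(x)=\tfrac12x^\top Qx+q^\top x. \tag{1}$$

Throughout, $\mathcal K\subset\mathbb R^n$ is a convex body, that is, a compact convex set with nonempty interior. The symmetric matrix $Q$ has exactly $r\ge1$ negative eigenvalues. Equality constraints are handled by first passing to the affine hull. Problem (1) is NP-hard for polytopes even when $r=1$ [13].

The DC algorithm (DCA) chooses a metric $M\succeq0$ with $Q+M\succeq0$. At an anchor $a$, it minimizes the convex model

$$\Phi_a(x)=f(x)+\tfrac12(x-a)^\top M(x-a). \tag{2}$$

How to choose the decomposition is a long-standing question in DC programming [8]. Akoa [2] replaces the usual scalar metric by a few rank-one corrections and a residual shift. He reports better running times and objective values, and asks how the directions should be selected. His selection rule comes without an optimality guarantee.

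We compare metrics through the **anchor count** $N_M(\varepsilon)$. This is the least number of anchors $a_i\in\mathcal K$ such that $\min_i\Phi_{a_i}\le f+\varepsilon$ on $\mathcal K$. One DCA step from each of these anchors solves (1) globally within $\varepsilon$, whatever the linear term $q$.

The best metric could depend on $\varepsilon$, because fine accuracies see directions that coarse ones ignore. We show that one rule serves all accuracies, up to a factor exponential in $r$ alone:

$$\text{minimize}\quad \operatorname{vol}_r(Y\mathcal K)\qquad\text{over } Y\in\mathbb R^{r\times n}\text{ with } Q+Y^\top Y\succeq0, \tag{3}$$

and take $M=Y^\top Y$. Below, $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

There are four results.

1. The minimum-volume metric has anchor count within $C^r$ of that of every convexifying metric, for every $\varepsilon>0$ (Theorem 1).
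2. For full-dimensional rational polytopes, (3) can be solved within a factor $(C\log(r+1))^r$ in randomized polynomial time. For boxes the factor is $C^r$ (Theorem 2).
3. Nonquadratic decompositions, variable metrics and subdivisions of $\mathcal K$ can reduce the number of convex models by at most a factor $(Cr)^r$. If $\mathcal K$ is centrally symmetric, the bound $(C\log(n+1))^r$ also holds (Theorem 3).
4. With $\Delta=\max_{\mathcal K}f-\min_{\mathcal K}f$, the count is at most $(C\Delta/\varepsilon)^{r/2}$ for $\varepsilon\le\Delta$, in every dimension. One DCA step from a suitable random anchor is then globally $\varepsilon$-optimal with probability at least $(c\varepsilon/\Delta)^{r/2}$ (Theorem 4 and Corollary 1).

### 1.1 Relation to earlier work on DC decompositions and convex geometry

One line of work orders decompositions by domination. Bomze and Locatelli [5] study undominated decompositions of quadratics, and Ahmadi and Hall [1] treat polynomials. Domination does not involve the feasible set. Section 2.3 shows that two undominated metrics can have arbitrarily different counts.

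A second line bounds the number of convex subproblems in global optimization. Vavasis [16] reaches error $\eta\Delta$ with about $(n^2/\sqrt\eta)^r$ convex programs. Del Pia [6] gives a Turing-model algorithm for fixed $r$ that also allows a fixed number of integer variables. Pirani [14] bounds a cutting-plane method by packing numbers in a curvature metric of the decomposition. Our question is which decomposition to use on a given instance. We know of no earlier result that selects one metric for all accuracies with a loss independent of $n$.

The tools come from asymptotic convex geometry [3, 15]. Theorem 1 uses Milman's ellipsoid theorem [12]. The determinant maximization in Section 4 is an indefinite analogue of Lewis's extremal problem [10]. Theorem 4 is an analogue of Milman's theorem for the isometry group of an indefinite form. Its proof uses an elementary form of Pisier's $K$-convexity estimate. It also borrows the idea of truncating a body at several scales from Milman's iteration; see [15] and the related construction of E. Milman and Yifrach [11].

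Section 2 introduces the model, and Section 3 proves optimality among metrics. Section 4 gives the algorithm. Section 5 treats piecewise convex models, and Section 6 proves the dimension-free rate. The last two sections discuss limitations and conclude.

## 2 DC model and anchor counts

### 2.1 Admissible metrics

Call $M$ *admissible* if $M\succeq0$ and $Q+M\succeq0$. Call $Y\in\mathbb R^{r\times n}$ an *admissible factor* if $Y^\top Y$ is admissible, and write $N_Y$ for $N_{Y^\top Y}$. The first assertion below is standard; compare [5].

**Lemma 1 (Reduction to rank $r$).** *Every admissible $M$ satisfies $M\succeq Y^\top Y$ for some admissible factor $Y$, and then $N_Y\le N_M$. The minimum $v_*$ in (3) is attained and positive.*

*Proof.* The semidefinite matrices $M$ and $Q+M$ can be diagonalized by one congruence. Let their diagonal entries be $m_i$ and $b_i$. Exactly $r$ indices have $m_i>b_i$. The diagonal matrix with entries $\max\{m_i-b_i,0\}$ gives the required metric.

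By Weyl's inequalities, the $r$ singular values of an admissible factor are bounded below by a positive number depending only on $Q$. Since $\mathcal K$ contains a ball, $\operatorname{vol}(Y\mathcal K)$ is at least a fixed positive multiple of their product. The objective of (3) is therefore positive and has compact sublevel sets. □

For $\alpha\ge1$, an admissible factor is **$\alpha$-minimal** if $\operatorname{vol}(Y\mathcal K)\le\alpha^rv_*$.

**Notation and cited facts.** The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb B$, and the nuclear norm is $\|\cdot\|_*$. The unit ball of $\mathbb R^r$ has volume $\omega_r\le(C/\sqrt r)^r$. We abbreviate $x^\top Qx$ to $Q[x]$.

Let $\mathcal N(L,\delta)$ be the least number of balls of radius $\delta$ covering $L$. For compact convex $L$, projection lets us take the centres in $L$. Hence

$$N_Y(\varepsilon)=\mathcal N\big(Y\mathcal K,\sqrt{2\varepsilon}\big). \tag{4}$$

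The vector $g$ is standard Gaussian in $\mathbb R^r$, and $\ell(L)=\mathbb E\max_{y\in L}g^\top y$ is the Gaussian width. We use the following facts; see [3, 15].

- **(F1)** An ellipsoid $\mathcal E\subset\mathbb R^r$ with semi-axes $a_i$ satisfies
$$\prod_i\max\{1,a_i/\delta\}\le\mathcal N(\mathcal E,\delta)\le3^r\prod_i\max\{1,a_i/\delta\}.$$
- **(F2) Sudakov.** For compact $L\subset\mathbb R^r$, $\log\mathcal N(L,\delta)\le C\ell(L)^2/\delta^2$.
- **(F3) Rogers–Shephard.** For a convex body $L\subset\mathbb R^r$, $\operatorname{vol}(L-L)\le4^r\operatorname{vol}L$.
- **(F4) Milman** (see [12] for nonsymmetric bodies). Every convex body in $\mathbb R^m$ has an invertible linear image $L$ such that each of $L$ and $\mathbb B$ is covered by $C^m$ translates of the other.
- **(F5) Reverse Urysohn.** Every convex body $L\subset\mathbb R^r$ admits an invertible $S$ with $\ell(SL)\le Cr\log(r+1)\operatorname{vol}(SL)^{1/r}$. For zonotopes the logarithm can be omitted: in Lewis's position [9], $\ell(SL)\le r$ and $\operatorname{vol}(SL)\ge2^r$ [4].
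- **(F6) Pisier.** Let $\|\cdot\|$ be a norm on $\mathbb R^n$, let $p$ be measurable with $\|p(g)\|\le1$, and put $V=\mathbb E[p(g)g^\top]$. Then $(\mathbb E\|Vg\|^2)^{1/2}\le C\log(n+1)$.

### 2.2 Random anchors

The anchors need not be constructed, and the accuracy need not be known in advance.

**Proposition 1 (Random start).** *Let $Y$ be an admissible factor, let $x_0\in\mathcal K$, and put $L=Y(\mathcal K-\mathcal K)$. Draw $u$ uniformly from $Yx_0+2L$. Start exact DCA with metric $Y^\top Y$ at any anchor $a\in\mathbb R^n$ with $Ya=u$. For every $\varepsilon>0$, with probability at least $8^{-r}/N_Y(\varepsilon)$, all iterates from the first onward satisfy $f\le\min_{\mathcal K}f+\varepsilon$.*

*Proof.* Let $x^\star$ be a global minimizer and put $\delta=\sqrt{2\varepsilon}$. The first iterate satisfies
$$f(x_1)\le\Phi_a(x^\star)=f(x^\star)+\tfrac12|Yx^\star-u|^2,$$
and later steps do not increase $f$. Since $Yx^\star+L\subset Yx_0+2L$, the success probability is at least $\operatorname{vol}(L\cap\delta\mathbb B)/\operatorname{vol}(2L)$. By (4), $N_Y(\varepsilon)$ translates of $L\cap\delta\mathbb B$ cover $Y\mathcal K$. By (F3), $\operatorname{vol}(2L)\le8^r\operatorname{vol}(Y\mathcal K)$. □

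### 2.3 Toy geometry

Take $f=x_1x_2$ on $[-T,T]\times[-1/T,1/T]$. Correcting exactly along the negative eigenvector gives $Yx=(x_1-x_2)/\sqrt2$, with count at least $T/(2\sqrt\varepsilon)$. Every admissible scalar metric dominates this one.

The factor $Yx=(x_1/T-Tx_2)/\sqrt2$ is also admissible, and its count is $\lceil1/\sqrt\varepsilon\rceil$. Thus exact eigenvectors can lose an unbounded factor, even for $n=2$ and $r=1$.

## 3 Optimality of the minimum-volume metric

**Theorem 1 (Optimality at every accuracy).** *Let $Y$ be $\alpha$-minimal. For every admissible metric $M$ and every $\varepsilon>0$,*

$$N_Y(\varepsilon)\le(C\alpha)^rN_M(\varepsilon).$$

The proof merges $Y$ with a competitor into a third factor that is, in suitable coordinates, no longer than either along each principal axis. The merger takes place in dimension at most $2r$, which removes the dependence on $n$.

*Proof.* By Lemma 1, assume $M=Y'^\top Y'$ for an admissible factor $Y'$. Choose a surjection $T:\mathbb R^n\to\mathbb R^m$ with kernel $\ker Y\cap\ker Y'$. Then $r\le m\le2r$, and $Y=AT$, $Y'=A'T$ for some $r\times m$ matrices $A,A'$.

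By (F4), we can choose $T$ so that each of $T\mathcal K$ and $\mathbb B$ is covered by $C^r$ translates of the other. Let $a_1\ge\dots\ge a_r>0$ and $a'_1\ge\dots\ge a'_r>0$ be the singular values of $A$ and $A'$.

Define
$$\bar Q[w]=\inf\{Q[x]:Tx=w\}.$$
Admissibility gives $\bar Q[w]\ge-|Aw|^2$ and $\bar Q[w]\ge-|A'w|^2$. The infimum is therefore finite, and it is a quadratic form, namely a generalized Schur complement.

Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $-\bar Q$, with orthonormal eigenvectors $e_i$. Weyl's inequalities give
$$\mu_i\le\min\{a_i,a_i'\}^2\quad(i\le r),\qquad \mu_i\le0\quad(i>r).$$
Let $A''$ have rows $\sqrt{\max\{\mu_i,0\}}\,e_i^\top$ for $i\le r$. Then $Q[x]\ge\bar Q[Tx]\ge-|A''Tx|^2$, so $A''T$ is an admissible factor. The two coverings now yield

$$C^{-r}\omega_r\prod_i a_i\le\operatorname{vol}(Y\mathcal K)\le\alpha^r\operatorname{vol}(A''T\mathcal K)\le(C\alpha)^r\omega_r\prod_i\min\{a_i,a_i'\}.$$

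Consequently,

$$\prod_i\max\{1,a_i/a_i'\}\le(C\alpha)^r. \tag{5}$$

For every $\delta>0$ we have $\max\{1,a_i/\delta\}\le\max\{1,a_i/a_i'\}\max\{1,a_i'/\delta\}$. Combining this with the coverings, (F1) and (5) gives

$$\mathcal N(Y\mathcal K,\delta)\le C^r\prod_i\max\{1,a_i/\delta\}\le(C\alpha)^r\mathcal N(A'\mathbb B,\delta)\le(C\alpha)^r\mathcal N(Y'\mathcal K,\delta).$$

The claim follows from (4). □

## 4 Computing the metric

Problem (3) is not convex. We solve it approximately by constructing a factor together with a lower bound on $v_*$.

### 4.1 A determinant lower bound

For $V\in\mathbb R^{n\times r}$, put $G(V)=-V^\top QV$. Define

$$\mathcal V_0=\big\{\mathbb E[p(g)g^\top]:\ p:\mathbb R^r\to\mathcal K\text{ measurable}\big\}.$$

This set is convex and compact, being a continuous linear image of a weakly compact convex subset of $L^2$. Maximizing pointwise in $g$ gives

$$\max_{V\in\mathcal V_0}\operatorname{tr}(WV)=\ell(W\mathcal K),\qquad W\in\mathbb R^{r\times n}. \tag{6}$$

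The right side is a norm of $W$, so $\mathcal V_0$ is a symmetric neighbourhood of zero.

**Lemma 2 (Volume certificate).** *If $V\in\mathcal V_0$ and $G(V)\succ0$, then*
$$\sqrt{\det G(V)}\le(C\log(r+1))^rv_*.$$
*If $\mathcal K$ is a box, the logarithm can be omitted.*

*Proof.* Let $Y$ attain $v_*$. Admissibility gives $(YV)^\top YV\succeq G(V)$. Let $S$ be invertible. Apply (6) to $W=OSY$ and maximize over orthogonal $O$. With the arithmetic–geometric mean inequality, this gives
$$\ell(SY\mathcal K)\ge\|SYV\|_*\ge r|\det S|^{1/r}(\det G(V))^{1/(2r)}.$$
Choose $S$ by (F5). Linear images of boxes are zonotopes. □

### 4.2 The projection step

Let $\mathcal V\subset\mathbb R^{n\times r}$ be compact and convex, and let $V\in\mathcal V$ have $G=G(V)\succ0$. Put

$$P=Q+2QVG^{-1}V^\top Q,\qquad \|X\|_V^2=\operatorname{tr}(G^{-1}X^\top PX).$$

The proof below shows that $P\succeq0$. Define

$$\bar V\in\operatorname*{argmin}_{X\in\mathcal V}\|2V-X\|_V^2,\qquad d=\|\bar V-V\|_V,\qquad W=G^{-1}(2V-\bar V)^\top P. \tag{7}$$

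**Lemma 3 (Progress or a metric).**

*(i) If $d>1/4$, then $V^+=V+(\bar V-V)/(10r)$ satisfies $G(V^+)\succ0$ and*
$$\log\det G(V^+)\ge\log\det G+\frac1{160r}.$$

*(ii) If $d\le1/4$, then $Y=2G^{1/2}W$ is an admissible factor, and $\operatorname{tr}(WX)\le r$ for all $X\in\mathcal V$.*

*Proof.* The columns of $V$ span a maximal negative definite subspace, so $Q$ is semidefinite on its $Q$-orthogonal complement. Hence $Q+QVG^{-1}V^\top Q=Z^\top Z$ for some $Z$ with $ZV=0$. Put $y=-G^{-1/2}V^\top Qx$, $z=Zx$ and $Fx=(y,z)$. Then
$$Q[x]=|z|^2-|y|^2,\qquad P=F^\top F,\qquad\|X\|_V=\|FXG^{-1/2}\|_{\mathrm F}.$$
Write
$$FVG^{-1/2}=\begin{pmatrix}I\\0\end{pmatrix},\qquad F\bar VG^{-1/2}=\begin{pmatrix}I+E\\H\end{pmatrix},$$
so that $d^2=\|E\|_{\mathrm F}^2+\|H\|_{\mathrm F}^2$. The optimality condition in (7) reads

$$\operatorname{tr}(WX)\le\operatorname{tr}(W\bar V)=r-d^2\qquad(X\in\mathcal V). \tag{8}$$

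Taking $X=V$ gives $\operatorname{tr}E\ge d^2$. In particular, $d\le\sqrt r$.

(i) Let $\tau=1/(10r)$ and $S=\tau(E+E^\top)-\tau^2H^\top H$. Then $G^{-1/2}G(V^+)G^{-1/2}\succeq I+S$ and $\|S\|_{\mathrm F}\le3\tau d\le1/2$. Therefore
$$\log\det(I+S)\ge\operatorname{tr}S-\|S\|_{\mathrm F}^2\ge2\tau d^2-10\tau^2d^2\ge\tau d^2\ge\frac1{160r}.$$

(ii) We have $G^{1/2}Wx=(I-E)^\top y-H^\top z$. If $|z|\ge|y|$, then $Q[x]\ge0$. Otherwise
$$|G^{1/2}Wx|\ge|y|-\tfrac14\sqrt{|y|^2+|z|^2}\ge\tfrac12|y|.$$
In both cases $Q[x]+|Yx|^2\ge0$. The remaining assertion follows from (8). □

### 4.3 The algorithm

**Algorithm 1 (Selection of the metric).**

1. Draw $m=Crn$ standard Gaussian vectors in $\mathbb R^r$. Round them to rational vectors $g_i$ with Euclidean error at most $1/16$.
2. Set $\mathcal V=\{\frac1{2m}\sum_i(p_i-p_i')g_i^\top:\ p_i,p_i'\in\mathcal K\}$. Choose $V\in\mathcal V$ with $G(V)\succ0$.
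3. Solve the convex quadratic program (7). If $d\le1/4$, return $M=4W^\top GW$.
4. Otherwise replace $V$ by $V^+$, rounded as in the proof below, and repeat Step 3.

**Theorem 2 (Polynomial-time selection).** *Let $Q$ be rational, and let $\mathcal K$ be a full-dimensional polytope given by rational inequalities. Algorithm 1 can be implemented in time polynomial in the input length, with $r$ part of the input. With probability at least $2/3$, it returns a rational admissible metric $M=Y^\top Y$ whose factor $Y$ is $C\log(r+1)$-minimal. If $\mathcal K$ is a box, the factor is $C$-minimal.*

*Proof.* *Sampling.* Fix $W$ with $\ell(W\mathcal K)=1$. The function
$$g\mapsto\tfrac12\max_{x\in\mathcal K-\mathcal K}g^\top Wx$$
is a seminorm with mean one, so its Lipschitz constant is at most $\sqrt{\pi/2}$. Its average over the $g_i$ is the support function of $\mathcal V$ at $W$. By Gaussian concentration, and allowing for rounding, this average lies in $[3/4,5/4]$ except with probability $2e^{-cm}$.

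The unit sphere of the norm $W\mapsto\ell(W\mathcal K)$ has a $1/8$-net of size at most $17^{rn}$. With probability at least $9/10$, the estimate holds on the whole net. The support function then lies in $[1/2,2]$ on the sphere, and

$$\tfrac12\mathcal V_0\subset\mathcal V\subset2\mathcal V_0. \tag{9}$$

The rounded sample can be generated within total variation distance $1/10$ in polynomial time. We assume (9) from now on. Other runs are stopped at the polynomial time bound obtained below.

*Quality.* At termination, Lemma 3(ii), (6) and (9) give $\ell(W\mathcal K)\le2r$. By (F2), $\mathcal N(W\mathcal K,\sqrt r)\le C^r$, so $\operatorname{vol}(W\mathcal K)\le C^r$. Thus $Y=2G^{1/2}W$ satisfies
$$\operatorname{vol}(Y\mathcal K)\le C^r\sqrt{\det G}.$$
Lemma 2, applied to $V/2\in\mathcal V_0$, gives both minimality claims.

*Running time.* The polytope $\mathcal K$ contains a ball of radius $2^{-\mathrm{poly}}$ and lies in one of radius $2^{\mathrm{poly}}$. By (6) and (9), the same holds for $\mathcal V$, with balls centred at zero. Symmetric Gaussian elimination and scaling provide an initial $V$ with $G(V)\succ0$ and $\det G(V)\ge2^{-\mathrm{poly}}$.

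On $\mathcal V$ we have $\|G(V)\|\le2^{\mathrm{poly}}$. As long as the determinant does not decrease, we therefore also have $\lambda_{\min}(G(V))\ge2^{-\mathrm{poly}}$.

In Step 4, multiply $V^+$ by $1-1/(2000r^2)$ and round it to a fixed dyadic grid. By the preceding bounds, polynomially many bits suffice to keep the result in $\mathcal V$, preserve $G\succ0$, and retain a gain of $1/(320r)$ in $\log\det G$. There are thus polynomially many iterations, all with data of polynomial length. Each solves one rational convex quadratic program over $\mathcal K^{2m}$, which takes polynomial time [7]. □

## 5 Comparison with piecewise convex models

Let $N_*(\varepsilon)$ be the least number of convex functions $\phi_i:\mathcal K\to\mathbb R\cup\{+\infty\}$ with
$$f\le\min_i\phi_i\le f+\varepsilon\quad\text{on }\mathcal K.$$
This class includes models from nonquadratic DC decompositions and models with a different metric at each anchor. After a shift by $\varepsilon$, it also includes uniformly accurate convex relaxations on a subdivision of $\mathcal K$ into convex pieces. Clearly $N_*\le N_M$.

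Suppose that the same index attains the minimum at $x$ and $x'$. Convexity gives $f(\frac{x+x'}2)\le\frac12(f(x)+f(x'))+\varepsilon$, that is,

$$-Q[x-x']\le8\varepsilon. \tag{10}$$

**Theorem 3 (Comparison with all convexifications).** *Let $Y$ be $\alpha$-minimal. For every $\varepsilon>0$,*
$$N_Y(\varepsilon)\le(C\alpha r)^rN_*(\varepsilon).$$
*If $\mathcal K$ is centrally symmetric, then also $N_Y(\varepsilon)\le(C\alpha\log(n+1))^rN_*(\varepsilon)$.*

*Proof.* Iterate Lemma 3 on $\mathcal V=\mathcal V_0$. The determinant is bounded, so case (ii) eventually occurs. We obtain $V=\mathbb E[p(g)g^\top]$ and an admissible factor $Y_0=2G^{1/2}W$ with $\ell(W\mathcal K)\le r$. Let $\gamma_i$ be the eigenvalues of $G$, and put $\delta=\sqrt{2\varepsilon}$. By (F2) and (F1),

$$N_{Y_0}(\varepsilon)\le C^r\prod_i\max\{1,\sqrt{r\gamma_i}/\delta\}. \tag{11}$$

Next we find a point $x_0$, a number $\Lambda\ge1$ and a set $U\subset2\sqrt r\,\mathbb B$ such that

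$$\operatorname{vol}U\ge1,\qquad x_0+\Lambda^{-1}VU\subset\mathcal K. \tag{12}$$

In general, take $x_0=\mathbb E[p(g)|g|]/\mathbb E|g|$. For $|v|\le1/\sqrt r$, the weight $|g|/\mathbb E|g|+g^\top v$ is nonnegative and has mean one. Averaging $p(g)$ with this weight shows that $x_0+Vv\in\mathcal K$. Hence (12) holds with $U=\sqrt r\,\mathbb B$ and $\Lambda=r$.

If $\mathcal K$ is symmetric, let $x_0$ be its centre, and use the norm with unit ball $\mathcal K-x_0$. Apply (F6) to $p-x_0$. For $\Lambda=C\log(n+1)$, Markov's inequality shows that
$$U=\{u:\ \|Vu\|\le\Lambda,\ |u|\le2\sqrt r\}$$
has Gaussian measure at least $1/2$. Its volume is therefore at least $\frac12(2\pi)^{r/2}\ge1$.

Now take a model with $N_*(\varepsilon)$ pieces. Classify each $u\in U$ by an index attaining the minimum at $x_0+Vu/\Lambda$. By (10), each class lies in a translate of
$$4\sqrt r\,\mathbb B\ \cap\ 2\Lambda\delta\,G^{-1/2}\mathbb B.$$
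This intersection lies in the ellipsoid with semi-axes $\sqrt2\min\{4\sqrt r,2\Lambda\delta/\sqrt{\gamma_i}\}$. Comparing volumes gives
$$1\le N_*(\varepsilon)\,(C\Lambda)^r\prod_i\min\{1,\delta/\sqrt{r\gamma_i}\}.$$
With (11), this yields $N_{Y_0}(\varepsilon)\le(C\Lambda)^rN_*(\varepsilon)$. Theorem 1 transfers the bound to $Y$. □

The loss in Theorem 3 cannot be reduced to $C^r$.

**Proposition 2 (A limit of fixed metrics).** *For every $r$ there is a centrally symmetric instance with $n=2^r$ and $N_*(8)=1$ on which every admissible $M$ has $N_M(8)\ge(c\sqrt r/\log(r+1))^r$.*

*Proof.* Identify $\mathbb R^n$ with the functions on $\{\pm1\}^r$, under the uniform probability measure. Let $\mathcal K$ be the unit ball of $L^1$, and let $\Pi$ be the orthogonal projection onto the span of the $r$ coordinate functions. Set $q=0$ and
$$Q[x]=4\|x-\Pi x\|_2^2-\|\Pi x\|_2^2.$$
Khintchine's inequality $\|\Pi x\|_2\le\sqrt2\|\Pi x\|_1$ gives $Q[x]\ge-4\|x\|_1^2$. For any convex combination $\bar x=\sum t_ix_i$ in $\mathcal K$, it follows that
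$$\sum t_if(x_i)=f(\bar x)+\tfrac12\sum t_iQ[x_i-\bar x]\ge f(\bar x)-8.$$
So $f$ is within $8$ of its convex envelope, and $N_*(8)=1$.

Let $p(g)$ be $2^r$ times the indicator of the point $\operatorname{sign}g$. The columns of $V=\mathbb E[p(g)g^\top]$ are the coordinate functions multiplied by $\sqrt{2/\pi}$. Thus $G(V)=(2/\pi)I$, and Lemma 2 gives $v_*\ge(c/\log(r+1))^r$. By Lemma 1 and (4), $N_M(8)\ge v_*/(4^r\omega_r)$. □

## 6 A dimension-free rate

We now bound the optimal count in terms of the range $\Delta$. One cannot do this by finding a metric in which $\mathcal K$ has radius $O(\sqrt\Delta)$.

To see this, take $f(x,x')=x^\top x'$ on $\{\|x\|_\infty\le1,\ \|x'\|_1\le1\}\subset\mathbb R^{2r}$, where $\Delta=2$. Suppose that the quadratic form of an admissible $M$ is at most $T$ on this set. Averaging over signs gives an index $i$ with $M[(e_i,0)]\le T/r$, while $M[(0,e_i)]\le T$. Since $Q+2M\succeq\pm Q$, the Cauchy–Schwarz inequality gives $1\le4T^2/r$. Thus $T\ge\sqrt r/2$.

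The set can nevertheless always be covered by $C^r$ balls of the desired radius.

### 6.1 A covering position for indefinite forms

Write $w=(y,z)\in\mathbb R^r\times\mathbb R^k$, put $J=\operatorname{diag}(-I_r,I_k)$, and let $[w,w']=w^\top Jw'$.

**Proposition 3 (Covering position).** *Let $D=-D$ be a convex body with $|[w,w']|\le1$ for all $w,w'\in D$. There is a matrix $\Gamma$ with $\Gamma^\top J\Gamma=J$ such that the projection $L$ of $\Gamma D$ onto the $y$-coordinates satisfies $\mathcal N(L,1)\le C^r$.*

*Proof.* *Step 1: the potential.* Put $\bar g=(g,0)$ and $d\nu=t^{-3/2}dt$ on $(0,\infty)$. Define
$$h_g(w)=g^\top y-\tfrac12|w|^2,\qquad \psi(t)=\mathbb E\max_{w\in tD}h_g(w),\qquad\Psi(D)=\int\psi\,d\nu.$$
The maximizer $w_t(g)=(y_t,z_t)$ is the Euclidean projection of $\bar g$ onto $tD$. It is odd in $g$, and $|w_t|\le|g|$. Since $0\le\psi\le r/2$ and $\psi(t)=O(t)$ near zero, $\Psi$ is finite.

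Let $L$ be the $y$-projection of $D$, and let $s\ge1$. If $w\in D$ and $|y|\le s$, then $|w|^2=2|y|^2+[w,w]\le3s^2$. Because $\psi$ is nondecreasing, we obtain

$$t\,\ell(L\cap s\mathbb B)-\tfrac32t^2s^2\le\psi(t)\le\tfrac12\sqrt t\,\Psi(D). \tag{13}$$

If $s=\max_{y\in L}|y|\ge1$, then $\ell(L)\ge s\sqrt{2/\pi}$, and taking $t=1/(4s)$ gives $\sqrt s\le C\Psi(D)$. Thus a bound on $\Psi$ bounds the radius of $D$.

The same estimates hold for every $\Gamma D$ with $\Gamma^\top J\Gamma=J$. Since $D$ contains a ball, the continuous function $\Gamma\mapsto\Psi(\Gamma D)$ attains its minimum on this closed group. Replace $D$ by a minimizing image.

*Step 2: stationarity.* For $A\in\mathbb R^{r\times k}$, put $X=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. The matrices $e^{\tau X}$ preserve the form. The maximizer is unique, so Danskin's theorem gives
$$\frac{d}{d\tau}\Big|_{\tau=0}\max_{w\in tD}h_g(e^{\tau X}w)=(\bar g-w_t)^\top Xw_t=(g-2y_t)^\top Az_t.$$
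For $|\tau|\le1$, the derivative is bounded by a fixed multiple of $|g|\min\{|g|,t\}$, which is integrable. We may therefore differentiate $\Psi$ under the integral. Since $A$ is arbitrary,

$$\int\mathbb E[(g-2y_t)z_t^\top]\,d\nu=0. \tag{14}$$

Define $\mathsf Y=\int\mathbb E[gy_t^\top]\,d\nu$ and $\mathsf Z=\int\mathbb E[gz_t^\top]\,d\nu$. By (14), $\|\mathsf Z\|_*\le\int\mathbb E|w_t|^2d\nu$. Also $\|\mathsf Y\|_*\ge\operatorname{tr}\mathsf Y=\int\mathbb E[g^\top y_t]\,d\nu$.

For $w\in2tD$, concavity of $h_g$ and the projection inequality at $w/2$ give
$$h_g(w)-h_g(w_t)\le(\bar g-w_t)^\top(w-w_t)\le g^\top y_t-|w_t|^2.$$
Maximize over $w$ and integrate. Since $\int\psi(2t)\,d\nu=\sqrt2\,\Psi(D)$, we get

$$(\sqrt2-1)\Psi(D)\le\|\mathsf Y\|_*-\|\mathsf Z\|_*. \tag{15}$$

*Step 3: comparing the two nuclear norms.* Put $H_t=\mathbb E[gw_t^\top]$. We claim that

$$\|H_sJH_t^\top\|_*\le2r^{1/3}(st)^{2/3}\qquad(0<s,t\le\sqrt r). \tag{16}$$

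Fix an orthogonal matrix $O$. Expand $a(g)=w_s(g)$ and $b(g)=w_t(Og)$ in orthonormal Hermite polynomials, with vector coefficients $a_\beta$ and $b_\beta$. For an independent copy $g'$ of $g$ and $0<\rho\le1$,
$$\mathbb E\Big[a(g),\,b\big(\rho g+\sqrt{1-\rho^2}\,g'\big)\Big]=\sum_\beta\rho^{|\beta|}[a_\beta,b_\beta].$$
The left side has absolute value at most $st$, by the hypothesis on $D$. Only odd degrees occur on the right. By Cauchy–Schwarz and Parseval, $\sum_\beta|[a_\beta,b_\beta]|\le r$. The coefficient of $\rho$ is $\operatorname{tr}(H_sJH_t^\top O)$, so
$$|\operatorname{tr}(H_sJH_t^\top O)|\le st/\rho+r\rho^2.$$
Taking $\rho=(st/r)^{1/3}$ and maximizing over $O$ proves (16).

Let $\mathsf Y_0,\mathsf Z_0$ be the parts of the integrals $\mathsf Y,\mathsf Z$ over $t\le\sqrt r$. Each omitted part has nuclear norm at most $\int_{\sqrt r}^\infty r\,d\nu=2r^{3/4}$. Integrating (16) gives
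$$\|\mathsf Y_0\mathsf Y_0^\top-\mathsf Z_0\mathsf Z_0^\top\|_*\le2r^{1/3}\Big(\int_0^{\sqrt r}t^{-5/6}dt\Big)^2=72\sqrt r.$$
Let $R$ be the positive part of this $r\times r$ difference. Then $\mathsf Y_0\mathsf Y_0^\top\preceq\mathsf Z_0\mathsf Z_0^\top+R$, so
$$\|\mathsf Y_0\|_*\le\big\|\big(\mathsf Z_0\ \ R^{1/2}\big)\big\|_*\le\|\mathsf Z_0\|_*+\sqrt{r\operatorname{tr}R}\le\|\mathsf Z_0\|_*+\sqrt{72}\,r^{3/4}.$$
By (15), $\Psi(D)\le31r^{3/4}$.

*Step 4: covering.* Taking $t=\sqrt r\,s^{-4/3}$ in (13) gives
$$\ell(L\cap s\mathbb B)\le18\sqrt r\,s^{2/3}\qquad(s\ge1).$$
For $y\in L$, we have $L\cap(y+2s\mathbb B)\subset y+2(L\cap s\mathbb B)$. Hence (F2) yields
$$\mathcal N(L,s)\le\mathcal N(L,2s)\,\mathcal N(L\cap s\mathbb B,s/2)\le\mathcal N(L,2s)\exp(Crs^{-2/3}).$$
Multiply these inequalities over $s=1,2,4,\dots$. The exponents sum to at most $Cr$, and $\mathcal N(L,s)=1$ for large $s$. □

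### 6.2 Consequences for DCA

**Theorem 4 (Dimension-free anchor count).** *Let $Y$ be $\alpha$-minimal. For $0<\varepsilon\le\Delta$,*
$$N_Y(\varepsilon)\le(C\alpha)^r(\Delta/\varepsilon)^{r/2}.$$
*For every $r$ there is an instance with $N_*(\varepsilon)\ge2^{-r}(\Delta/\varepsilon)^{r/2}$ for all $\varepsilon>0$.*

*Proof.* For $x,x'\in\mathcal K$,
$$|Q[x-x']|=4\big|f(x)+f(x')-2f(\tfrac{x+x'}2)\big|\le8\Delta.$$
Moreover,
$$2(x_1-x_2)^\top Q(x_3-x_4)=Q[x_1-x_4]+Q[x_2-x_3]-Q[x_1-x_3]-Q[x_2-x_4].$$
The bilinear form of $Q$ is therefore bounded in absolute value by $16\Delta$ on $\mathcal K-\mathcal K$.

Write $Q=F^\top JF$ with $F$ surjective, and apply Proposition 3 to $D=F(\mathcal K-\mathcal K)/(4\sqrt\Delta)$. Since $Q=(\Gamma F)^\top J(\Gamma F)$, the first $r$ rows of $\Gamma F$ form an admissible factor $Y_1$. It satisfies $\mathcal N(Y_1\mathcal K,4\sqrt\Delta)\le C^r$. By (F1), $N_{Y_1}(\varepsilon)\le C^r(\Delta/\varepsilon)^{r/2}$, and Theorem 1 gives the upper bound.

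For the lower bound, take $f=-|x|^2/2$ on the unit ball of $\mathbb R^r$, so that $\Delta=1/2$. By (10), the points served by one convex piece lie in a ball of radius $\sqrt{8\varepsilon}$. Comparing volumes gives $N_*(\varepsilon)\ge(8\varepsilon)^{-r/2}$. □

Proposition 1 and Theorems 1 and 4 combine as follows.

**Corollary 1 (Global optimality from a random start).** *Let $Y$ be $\alpha$-minimal, and start DCA as in Proposition 1. For every $0<\varepsilon\le\Delta$, the first iterate is globally $\varepsilon$-optimal with probability at least*
$$(C\alpha)^{-r}\max\Big\{\frac1{\min_MN_M(\varepsilon)},\ \Big(\frac\varepsilon\Delta\Big)^{r/2}\Big\},$$
*where the minimum is over all admissible metrics.*

In particular, let $\mathcal K$ be a full-dimensional rational polytope, and suppose that Algorithm 1 succeeds. For $0<\eta\le1$, the best of $(C\log^2(r+1)/\eta)^{r/2}$ independent DCA steps has error at most $\eta\Delta$ with probability at least $2/3$. All these convex programs have the same Hessian and the same constraints.

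## 7 Discussion

The scalar, spectral and low-rank-plus-scalar metrics of [2] are all competitors in Theorem 1 whenever they convexify $Q$. The minimum-volume rule differs from them in using the shape of the feasible set. It commutes with affine changes of variables and depends on neither $q$ nor $\varepsilon$. Since the metric has rank $r$, it fits the bordered linear system of [2], although its directions need not be sparse.

The results have three limitations. First, the anchor count measures approximation on all of $\mathcal K$. For a particular linear term, a DCA run or a pruned branch-and-bound tree may do much better than the count suggests. Second, Algorithm 1 loses a factor $\log(r+1)$ per negative direction on general polytopes. We do not know whether a $C$-minimal factor can always be found in polynomial time. Third, we have not optimized the constants, and we have not shown that the exponential factor in Theorem 1 is necessary.

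## 8 Conclusion

For a quadratic with $r$ negative eigenvalues on a convex body, minimizing one volume selects a DC metric whose anchor count is within $C^r$ of that of the best metric at every accuracy. Its worst-case count is $(\Delta/\varepsilon)^{r/2}$ up to a factor $C^r$, independently of the dimension. On full-dimensional rational polytopes, polynomially many convex quadratic programs produce such a metric with constant probability, up to a further factor $(C\log(r+1))^r$.

## References

[1] A.A. Ahmadi and G. Hall, *DC decomposition of nonconvex polynomials with algebraic techniques*, Mathematical Programming, 169:69–94, 2018.

[2] F.B. Akoa, *Low-rank curvature corrections for interior-point DC algorithms in large-scale nonconvex quadratic programming*, Research Square preprint, 2026, https://doi.org/10.21203/rs.3.rs-11833500/v1.

[3] S. Artstein-Avidan, A. Giannopoulos and V.D. Milman, *Asymptotic Geometric Analysis, Part I*, American Mathematical Society, 2015.

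[4] K. Ball, *Shadows of convex bodies*, Transactions of the American Mathematical Society, 327:891–901, 1991.

[5] I.M. Bomze and M. Locatelli, *Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches*, Computational Optimization and Applications, 28:227–245, 2004.

[6] A. Del Pia, *Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming*, arXiv:2607.29386, 2026.

[7] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Computational Mathematics and Mathematical Physics, 20(5):223–228, 1980.

[8] H.A. Le Thi and T. Pham Dinh, *Open issues and recent advances in DC programming and DCA*, Journal of Global Optimization, 88:533–590, 2024.

[9] D.R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Mathematica, 63:207–212, 1978.

[10] D.R. Lewis, *Ellipsoids defined by Banach ideal norms*, Mathematika, 26:18–29, 1979.

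[11] E. Milman and Y. Yifrach, *Regular random sections of convex bodies and the random quotient-of-subspace theorem*, Journal of Functional Analysis, 281, 2021.

[12] V.D. Milman and A. Pajor, *Entropy and asymptotic geometry of non-symmetric convex bodies*, Advances in Mathematics, 152:314–335, 2000.

[13] P.M. Pardalos and S.A. Vavasis, *Quadratic programming with one negative eigenvalue is NP-hard*, Journal of Global Optimization, 1:15–22, 1991.

[14] F.M. Pirani, *DC decompositions and cutting-plane approximation: geometry and complexity*, arXiv:2609.28319, 2026.

[15] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[16] S.A. Vavasis, *Approximation algorithms for indefinite quadratic programming*, Mathematical Programming, 57:279–311, 1992.
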